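\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pair}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A sharp lower bound in drift estimation]
{A sharp lower bound in drift estimation for causal Gaussian couplings of two fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study estimation of $\theta\in\R$ in the model
$$X(t)=\theta t+\sigma B^{H_1}(t)+B^{H_2}(t),\quad t\in[0,T],\quad \tfrac12\le H_1<H_2<1,$$
where the fractional Brownian motions may be dependent and their joint law is known. For every $T$ we find the smallest minimax risk over all Gaussian joint laws under which $B^{H_2}$ does not anticipate $B^{H_1}$. It is attained only when the two driving Wiener processes are opposite. It decays exponentially in $T$, whereas for independent components the risk is of order $T^{2H_2-2}$. If either Gaussianity or non-anticipation is dropped, there are joint laws under which $\theta$ is recovered without error in finite time.
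\end{abstract}

\maketitle

\section{Introduction. Couplings of two fBms}\label{intro}

Suppose that we observe one path of the process
\begin{equation}\label{model}
X(t)=\theta t+\sigma B^{H_1}(t)+B^{H_2}(t),\quad t\in[0,T].
\end{equation}
Here $B^{H_1}$ and $B^{H_2}$ are standard fractional Brownian motions (fBms), and throughout the paper $\frac12\le H_1<H_2<1$ and $\sigma>0$. We call the joint law of the two fBms on $[0,\infty)$ a \emph{coupling}. It is known and does not depend on $\theta$, which is the only unknown parameter. Accuracy is measured by the minimax risk
$$R(T)=\inf_{\widehat\theta}\sup_{\theta\in\R}\E_\theta(\widehat\theta-\theta)^2,$$
the infimum being taken over all measurable functions of the observed path.

For independent components the maximum likelihood estimator (MLE) was found in \cite{CCK} when $H_1=\frac12$. Mishura \cite{M} constructed it for $H_1>\frac12$ and $H_2-H_1>\frac14$, and showed that its variance is asymptotically proportional to $T^{2H_2-2}$. The restriction on $H_2-H_1$ was removed in \cite{MV}. Another form of the estimator and its computation are treated in \cite{MRS} and \cite{MRY}. In this model the MLE is minimax, so no estimator does better.

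We ask how much can be gained if the laws of $B^{H_1}$ and $B^{H_2}$ are kept and their independence is given up. On long intervals $\sigma B^{H_1}$ is negligible compared with $B^{H_2}$ under any coupling, which suggests that nothing can be gained. In fact the gain can be exponential.

Let $W_i$ be the Wiener process that drives $B^{H_i}$, see \eqref{MG} below. A coupling is \emph{Gaussian} if $(W_1,W_2)$ is a Gaussian process. It is \emph{causal} if $W_1$ is a martingale in the filtration generated by both fBms. Equivalently, the Molchan martingale of $B^{H_1}$, on which the construction in \cite{M} rests, remains a martingale in this filtration. Examples of causal Gaussian couplings are the independent pair, Wiener processes with any nonrandom instantaneous correlation, and the \emph{antithetic} coupling $W_2=-W_1$.

Our main result, Theorem \ref{main}, states that every causal Gaussian coupling satisfies $R(T)\ge R_*(T)$ for every $T>0$, with an explicit function $R_*$. Equality holds only if the coupling is antithetic on $[0,T]$. As $T\to\infty$,
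\begin{equation}\label{lambda}
R_*(T)\sim C\,T^{2-2H_1-2H_2}e^{-2\lambda T},\qquad
\lambda=\Big(\frac{\Gamma(2H_2+1)\sin\pi H_2}{\sigma^2\,\Gamma(2H_1+1)\sin\pi H_1}\Big)^{\frac1{2H_2-2H_1}},
\end{equation}
and the constant $C$ is also explicit. In contrast, every constant correlation $\rho\in(-1,1]$ between $W_1$ and $W_2$ gives the same first-order asymptotics as independence (Theorem \ref{constant}). All intermediate powers of $T$ and all intermediate exponential rates occur for suitable causal Gaussian couplings (Theorem \ref{rates}). Both hypotheses of the lower bound are needed, since without either of them the risk can vanish (Theorems \ref{noncausal} and \ref{nongauss}).

The closest work on dependent components that we know of is \cite{DSSV}. It treats $H_1=\frac12$ and $W_2=\pm W_1$, recovers the Wiener process from the sum by a Neumann series, and applies this to drift estimation. The likelihood displayed in Section 4 of the cited version has Fisher information $T$. It corresponds to adding $\theta t$ to the driving Wiener process, which differs from \eqref{model}. The notion of a causal coupling comes from optimal transport \cite{L}. See \cite{JL} for the optimality of the synchronous coupling in transport problems for fractional equations. The source of the exponential rate is an unstable linear equation that can be solved exactly from the data, a mechanism familiar from the feedback coding scheme of Schalkwijk and Kailath \cite{SK}.

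We now collect the facts about fBm that will be used (see \cite{Mbook}, \cite{NVV}). For $H\in[\frac12,1)$ put
$$c_H=\big(\Gamma(2H+1)\sin\pi H\big)^{1/2},\qquad
v_H=\frac{2H\,\Gamma(H+\frac12)\Gamma(3-2H)}{\Gamma(\frac32-H)}.$$
For $0<s<t$ let $K_{1/2}(t,s)=1$ and
$$K_H(t,s)=\frac{c_H}{\Gamma(H-\frac12)}\,s^{\frac12-H}\int_s^t(x-s)^{H-\frac32}x^{H-\frac12}dx,\quad H>\tfrac12.$$
All Volterra kernels are set to zero for $s\ge t$. There are standard Wiener processes $W_i$ such that
\begin{equation}\label{MG}
B^{H_i}(t)=\int_0^tK_{H_i}(t,s)\,dW_i(s),\quad i=1,2,
\end{equation}
and $W_i$ generates the same filtration as $B^{H_i}$. The functions $K_H(t,\cdot)$, $t\le T$, span a dense subspace of $L^2[0,T]$. Thus the integral operator $K_H$ is injective.

We write $\|f\|_t$ for the norm in $L^2[0,t]$ and $\Pi_t$ for multiplication by $\mathbf 1_{[0,t]}$. When the interval $[0,T]$ is fixed, $\|\cdot\|$, $\pair{\cdot,\cdot}$ and adjoints refer to $L^2[0,T]$, and $W_i(h)=\int_0^Th\,dW_i$. The beta integral gives, for $\beta>-\frac12$,
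\begin{equation}\label{Kpower}
\int_0^tK_H(t,s)s^\beta ds=c_H\frac{\Gamma(\beta+\frac32-H)}{\Gamma(\beta+1)}\,\frac{t^{\beta+H+\frac12}}{\beta+H+\frac12}.
\end{equation}
In particular, the function $g_H(t)=\frac{\Gamma(3/2-H)}{c_H\Gamma(2-2H)}\,t^{1/2-H}$ satisfies
\begin{equation}\label{gH}
(K_Hg_H)(t)=t,\qquad \|g_H\|_T^{-2}=v_HT^{2H-2}.
\end{equation}

All the theorems are stated and proved in Section \ref{problem}. They use two lemmas on a function of Mittag-Leffler type, whose proofs are postponed to Section \ref{appendix}.

\section{Main problem}\label{problem}

Put
$$a=H_1-\tfrac12,\quad b=H_2-\tfrac12,\quad \delta=b-a,\quad g=\sigma^{-1}g_{H_1},\quad q=g_{H_2}.$$
Then $0\le a<b<\frac12$, and the constant in \eqref{lambda} satisfies $\lambda^\delta=c_{H_2}/(\sigma c_{H_1})$. The letter $C$ stands for positive constants that may differ between occurrences.

As in \cite{M}, we transform the observations so that the first component becomes a martingale. The second component is then described by the kernel
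\begin{equation}\label{V}
V(t,s)=\lambda^\delta\Big(\frac ts\Big)^a(t-s)^{\delta-1}\varphi\Big(\frac{t-s}s\Big),\quad 0<s<t,
\end{equation}
where
$$\varphi(y)=\frac{\delta}{\Gamma(1-a)\Gamma(b)}\int_0^1(1-z)^{-a}z^{b-1}(1+yz)^\delta\Big(2-\frac1{1+yz}\Big)dz.$$
Up to a constant, $V(t,s)$ is $t^a\partial_tK_{H_1,H_2}(t,s)$ in the notation of \cite{M}. It is homogeneous of degree $\delta-1$. The function $\varphi$ is increasing, $\varphi(0)=1/\Gamma(\delta)$, and $\varphi(y)\le2(1+y)^\delta\varphi(0)$. Hence
\begin{equation}\label{Vbounds}
\frac{\lambda^\delta}{\Gamma(\delta)}(t-s)^{\delta-1}\le V(t,s)\le\frac{2\lambda^\delta}{\Gamma(\delta)}\Big(\frac ts\Big)^b(t-s)^{\delta-1}.
\end{equation}

\begin{lemma}\label{operator}
The operator $(Vf)(t)=\int_0^tV(t,s)f(s)ds$ on $L^2[0,T]$ is compact and injective, and has dense range. It satisfies $\sigma K_{H_1}V=K_{H_2}$ and $Vq=g$. For $\beta>-\frac12$ it maps $t^\beta$ to $\lambda^\delta m(\beta)t^{\beta+\delta}$, where
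$$m(\beta)=\frac{\Gamma(\beta+1-b)\,\Gamma(\beta+1+\delta)}{\Gamma(\beta+1)\,\Gamma(\beta+1+\delta-a)}.$$
\end{lemma}

\begin{proof}
On the set $s<t/2$ the kernel is at most $Ct^{b+\delta-1}s^{-b}$, which is square integrable there. On the set $s\ge t/2$ it is at most $C(t-s)^{\delta-1}$, so it is weakly singular. Therefore $V$ is compact.

Consider
$$J(t,s)=\frac{s^{-b}}{\Gamma(1-a)\Gamma(b)}\int_s^t(t-x)^{-a}x^\delta(x-s)^{b-1}dx.$$
The substitution $x=s+(t-s)z$ shows that $J(s+,s)=0$ and $V(t,s)=\lambda^\delta t^a\partial_tJ(t,s)$. By Tonelli's theorem and two beta integrals,
\begin{align*}
\int_0^t\tau^{-a}\int_0^\tau V(\tau,s)s^\beta ds\,d\tau&=\lambda^\delta\int_0^tJ(t,s)s^\beta ds\\
&=\lambda^\delta\frac{\Gamma(\beta+1-b)\,\Gamma(\beta+1+\delta)}{\Gamma(\beta+1)\,\Gamma(\beta+2+\delta-a)}\,t^{\beta+1+\delta-a}.
\end{align*}
Differentiation in $t$ gives the action of $V$ on powers, and so the range is dense. By \eqref{Kpower}, the bounded operators $\sigma K_{H_1}V$ and $K_{H_2}$ agree on polynomials, hence everywhere. Since $K_{H_2}$ is injective, so is $V$. Finally, $Vq=g$ follows from \eqref{gH} and the injectivity of $K_{H_1}$.
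\end{proof}

For $h\in L^2[0,T]$ define
$$Y(h)=\theta\pair{g,h}+W_1(h)+W_2(V^*h).$$
By Lemma \ref{operator} and \eqref{gH}, $Y(\sigma K_{H_1}(t,\cdot))=X(t)$. Given $h$, choose finite linear combinations $h_n$ of the functions $K_{H_1}(t,\cdot)$ with $\|h-h_n\|\le2^{-n}$. Then $Y(h_n)\to Y(h)$ a.s. for every $\theta$. So each $Y(h)$ is a statistic, whatever the coupling.

The formula $\E[W_1(h)W_2(k)]=\pair{Uh,k}$ defines a contraction $U$ on $L^2[0,T]$. In terms of $U$,
\begin{equation}\label{Q}
Q(h):=\Var Y(h)=\|h\|^2+\|V^*h\|^2+2\pair{Uh,V^*h}\ge\|(I+VU)^*h\|^2,
\end{equation}
where the inequality holds because $\|U^*V^*h\|\le\|V^*h\|$. The next lemma is the usual description of a Gaussian shift experiment.

\begin{lemma}\label{shift}
For a Gaussian coupling, $R(T)=\inf\{Q(h):\pair{g,h}=1\}$. If $R(T)>0$, then the MLE exists and has the law $N(\theta,R(T))$.
\end{lemma}

\begin{proof}
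Denote the infimum by $r$. If $\pair{g,h}=1$, then $Y(h)$ is unbiased, so $R(T)\le r$. Let $r>0$. Under $P_0$, the map $Y(h)\mapsto\pair{g,h}$ extends to a linear functional of norm $r^{-1/2}$ on the Gaussian space of $X$. This space therefore contains a variable $\xi$ with $\E_0\xi^2=1/r$ and $\E_0[\xi X(t)]=t$ for $t\le T$. By the Cameron--Martin theorem the likelihood ratio is $\exp\{\theta\xi-\theta^2/(2r)\}$. The MLE is $r\xi$. It is sufficient and has the law $N(\theta,r)$, and the minimax risk for the mean of this law is $r$.
\end{proof}

For independent components $U=0$, and the optimal $h$ is proportional to the solution of $(I+VV^*)h=g$. Up to normalization, this is the Fredholm equation of \cite{M}.

For a causal coupling, the increments of $W_1$ after time $t$ are orthogonal to the values of $W_2$ up to time $t$. Thus
\begin{equation}\label{causal}
\Pi_tU=\Pi_tU\Pi_t,\qquad\text{and hence}\qquad\|Uf\|_t\le\|f\|_t,\quad t\le T.
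\end{equation}

\begin{lemma}\label{reduction}
For a causal Gaussian coupling the equation $f+VUf=g$ has a unique solution $f\in L^2[0,T]$, and $R(T)\ge\|f\|_T^{-2}$. Equality holds if $W_2$ is adapted to the filtration of $W_1$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $f+VUf=0$, and let $t_0$ be the largest $t\in[0,T]$ with $\|f\|_t=0$. Suppose that $t_0<T$. By \eqref{causal} and the Volterra property of $V$,
$$\|f\|_t=\|(\Pi_t-\Pi_{t_0})V\Pi_tUf\|\le\|(\Pi_t-\Pi_{t_0})V\|\,\|f\|_t,\quad t_0<t\le T.$$
Since $V$ is compact, the operator norm on the right tends to zero as $t\downarrow t_0$. This contradicts the choice of $t_0$. So $f=0$, and $I+VU$ is invertible by the Fredholm alternative.

Now let $f=(I+VU)^{-1}g$. By \eqref{Q},
$$\pair{g,h}^2=\pair{f,(I+VU)^*h}^2\le\|f\|^2Q(h),$$
and Lemma \ref{shift} gives the bound. If $W_2$ is adapted to $W_1$, then by joint Gaussianity $W_2(k)=W_1(U^*k)$ for all $k$, and \eqref{Q} is an equality. The bound is then attained at a multiple of $h=((I+VU)^*)^{-1}f$.
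\end{proof}

When $U$ is a multiple of the identity, the equation can be solved in closed form. Put
\begin{equation}\label{Phi}
d(z)=\frac{\Gamma(z+1-a)}{\Gamma(z+1-2a)\,\Gamma(z+1-a-b)},\qquad\Phi(x)=\sum_{n=0}^\infty d(n\delta)x^n,
\end{equation}
and $A=\Gamma(1-a-b)/(\sigma c_{H_1})$. The function $\Phi$ is entire and has positive coefficients. We have $g(t)=Ad(0)t^{-a}$. Since $\delta-a-b=-2a$, we also have $m(z-a)=d(z+\delta)/d(z)$. Lemma \ref{operator} then gives $(V^ng)(t)=Ad(n\delta)t^{-a}(\lambda t)^{n\delta}$. Summing over $n$, we see that for every $y\in\R$
\begin{equation}\label{fy}
f_y(t):=At^{-a}\Phi\big(y(\lambda t)^\delta\big)\qquad\text{satisfies}\qquad f_y=g+yVf_y.
\end{equation}
The antithetic coupling has $U=-I$ and corresponds to the positive function $f_1$.

A causal contraction need not satisfy $|Uf|\le|f|$, because it may move the mass of $f^2$ to later times. So the positivity of $V$ is not enough to compare a general solution with $f_1$. The following lemma shows that such a delay never helps.

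\begin{lemma}\label{key}
Let $u\in L^2[0,T]$ satisfy $\|u\|_t\le\|f_1\|_t$ for all $t\le T$. Then $\|g+Vu\|_T\le\|f_1\|_T$, with equality only if $u=f_1$ a.e. on $[0,T]$.
\end{lemma}

\begin{proof}
We use $f_1$ as a weight, as in the Schur test. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
(g+Vu)^2\le(g+Vf_1)\big(g+V(u^2/f_1)\big)=f_1\,\big(g+V(u^2/f_1)\big).
\end{equation}
Integration over $[0,T]$ yields
$$\|g+Vu\|^2\le\pair{f_1,g}+\int_0^Tw(s)u^2(s)ds,\qquad w(s)=\frac1{f_1(s)}\int_s^TV(t,s)f_1(t)dt.$$
Put $F(t)=\Phi(t^\delta)$. By \eqref{V} and \eqref{fy},
$$w(s)=\lambda^\delta\int_0^{T-s}r^{\delta-1}\varphi\Big(\frac rs\Big)\frac{F(\lambda s+\lambda r)}{F(\lambda s)}\,dr.$$
The function $\varphi$ is increasing, and $F$ is log-concave by Lemma \ref{logconcave}. So the integrand is positive and nonincreasing in $s$, and $w$ is nonincreasing. Each set $\{w>x\}$ is therefore empty or an interval with left endpoint $0$. The hypothesis gives
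$$\int_0^Twu^2ds=\int_0^\infty\!\!\int_{\{w>x\}}u^2\,ds\,dx\le\int_0^\infty\!\!\int_{\{w>x\}}f_1^2\,ds\,dx=\pair{f_1,Vf_1}.$$
Consequently $\|g+Vu\|^2\le\pair{f_1,g+Vf_1}=\|f_1\|^2$.

If equality holds, then \eqref{CS} is an equality for almost every $t$. At the point $t$, we applied the Cauchy--Schwarz inequality to the measure consisting of an atom of mass $g(t)>0$ and the positive density $V(t,s)f_1(s)$ on $(0,t)$. The integrand was $1$ on the atom and $u/f_1$ on $(0,t)$. Equality forces it to be constant, so $u=f_1$ a.e. on $(0,t)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every causal Gaussian coupling and every $T>0$,
\begin{equation}\label{bound}
R(T)\ge R_*(T):=\bigg(A^2\int_0^Tt^{1-2H_1}\,\Phi^2\big((\lambda t)^{H_2-H_1}\big)\,dt\bigg)^{-1}.
\end{equation}
Equality holds if and only if $W_2=-W_1$ on $[0,T]$ a.s. In that case the MLE is
$$\widehat\theta_T=R_*(T)\,Y\big((I-V^*)^{-1}f_1\big)=\theta+R_*(T)\int_0^Tf_1\,dW_1.$$
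As $T\to\infty$,
\begin{equation}\label{asymp}
R_*(T)\sim\frac{2(H_2-H_1)^2\sigma^2c_{H_1}^2\lambda^{2-2H_1}}{\Gamma(2-H_1-H_2)^2}\,(\lambda T)^{2-2H_1-2H_2}\,e^{-2\lambda T}.
\end{equation}
\end{theorem}

\begin{proof}
Note that $R_*(T)=\|f_1\|_T^{-2}$. The set
$$\mathcal C=\{f\in L^2[0,T]:\ \|f\|_t\le\|f_1\|_t\ \text{for all }t\le T\}$$
is nonempty, closed, bounded and convex. If $f\in\mathcal C$, then $-Uf\in\mathcal C$ by \eqref{causal}. Applying Lemma \ref{key} on each interval $[0,t]$, we get $g-VUf\in\mathcal C$. The map $f\mapsto g-VUf$ is continuous and compact, so by Schauder's theorem it has a fixed point in $\mathcal C$. This fixed point is the unique solution $f$ of Lemma \ref{reduction}. Hence
$$R(T)\ge\|f\|_T^{-2}\ge\|f_1\|_T^{-2}.$$

If $W_2=-W_1$ on $[0,T]$, then $f=f_1$, and Lemma \ref{reduction} gives equality. In this case $Y(h)=\theta\pair{g,h}+W_1((I-V^*)h)$. Under $P_0$ the statistic $Y((I-V^*)^{-1}f_1)$ equals $W_1(f_1)$, and its covariance with $Y(h)$ is $\pair{g,h}$. So it is the variable $\xi$ from the proof of Lemma \ref{shift}, which gives the formula for the MLE.

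Conversely, let $R(T)=R_*(T)$. Then $\|g-VUf\|=\|f_1\|$, and Lemma \ref{key} gives $-Uf=f_1$. Therefore $f=g+Vf_1=f_1$ and $Uf_1=-f_1$. By \eqref{causal}, $\Pi_tU\Pi_tf_1=-\Pi_tf_1$ for every $t\le T$. Since $\|U\Pi_tf_1\|\le\|\Pi_tf_1\|$, the function $U\Pi_tf_1$ must vanish on $[t,T]$, and so $U\Pi_tf_1=-\Pi_tf_1$. The functions $\Pi_tf_1$ span a dense subspace because $f_1>0$. Thus $U=-I$, which means that $\E(W_1(t)+W_2(t))^2=0$ for $t\le T$.

Finally, Lemma \ref{growth} gives $f_1(t)\sim A\delta^{-1}\lambda^a(\lambda t)^{a+b}e^{\lambda t}$. Hence
$$\|f_1\|_T^2\sim\frac{A^2\lambda^{2a-1}}{2\delta^2}(\lambda T)^{2a+2b}e^{2\lambda T},$$
which is \eqref{asymp}.
\end{proof}

Next we show that Gaussian dependence does no harm to first order, and that $-1$ is the only constant correlation that changes the first-order asymptotics.

\begin{theorem}\label{constant}
For every Gaussian coupling, $\limsup_{T\to\infty}T^{2-2H_2}R(T)\le v_{H_2}$. If $(W_1,W_2)$ is a two-dimensional Wiener process with constant correlation $\rho\in(-1,1]$, then
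$$\lim_{T\to\infty}T^{2-2H_2}R(T)=v_{H_2}.$$
\end{theorem}

\begin{proof}
The unitary map $h\mapsto T^{1/2}h(T\cdot)$ from $L^2[0,T]$ onto $L^2[0,1]$ carries $V$ to $T^\delta V$ and $g$ to $T^{1/2-a}g$. Put $\varepsilon=T^{-\delta}$ and work in $L^2[0,1]$. Lemma \ref{shift} and the relation $g=Vq$ give
$$T^{2-2H_2}R(T)=\inf_h\frac{Q_\varepsilon(h)}{\pair{q,V^*h}^2},\qquad
Q_\varepsilon(h)=\varepsilon^2\|h\|^2+\|V^*h\|^2+2\varepsilon\pair{U_Th,V^*h},$$
with a contraction $U_T$. For fixed $h$ we have $Q_\varepsilon(h)\to\|V^*h\|^2$. Since $V$ is injective, $V^*h$ can be taken arbitrarily close to $q$. So the upper limit is at most $\|q\|^{-2}=v_{H_2}$.

For a constant correlation, $U_T=\rho I$. Let $|\rho|<1$. Completing the square in two ways, we see that $Q_\varepsilon(h)$ is at least each of
$$\|V^*h+\rho\varepsilon h\|^2,\qquad(1-\rho^2)\|\varepsilon h\|^2,\qquad(1-\rho^2)\|V^*h\|^2.$$
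Write $q=V\psi+e$ with $\psi,e\in L^2[0,1]$. Then
\begin{align*}
|\pair{q,V^*h}|&=|\pair{q,V^*h+\rho\varepsilon h}-\rho\varepsilon\pair{\psi,V^*h}-\rho\pair{e,\varepsilon h}|\\
&\le Q_\varepsilon(h)^{1/2}\Big(\|q\|+\frac{\varepsilon\|\psi\|+\|e\|}{\sqrt{1-\rho^2}}\Big).
\end{align*}
Let first $\varepsilon\to0$ and then $\|e\|\to0$, which is possible because $V$ has dense range. It follows that the lower limit is at least $v_{H_2}$.

If $\rho=1$, then $R(T)=\|f_{-1}\|_T^{-2}$ by Lemma \ref{reduction}. By Lemma \ref{growth}, as $t\to\infty$,
$$f_{-1}(t)\sim A\,d(-\delta)\lambda^{-\delta}t^{-b}=\frac{\Gamma(1-b)}{c_{H_2}\Gamma(1-2b)}\,t^{-b}=q(t),$$
and the claim follows from \eqref{gH}.
\end{proof}

To obtain further examples, we run one Wiener process on two different clocks.

\begin{lemma}\label{clocks}
Let $f$ and $u$ be locally square integrable on $[0,\infty)$ and nonzero a.e. There is a Gaussian coupling such that
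\begin{equation}\label{twoclocks}
\int_0^tf\,dW_1=Z(\|f\|_t^2),\qquad\int_0^tu\,dW_2=-Z(\|u\|_t^2),\quad t\ge0,
\end{equation}
for a Wiener process $Z$. It has the following properties.
\begin{enumerate}
\item[(i)] If $\|f\|_t\le\|u\|_t$ for all $t$, then $W_1$ is adapted to the filtration of $W_2$.
\item[(ii)] If $\|u\|_t\le\|f\|_t$ for all $t$ and $f=g+Vu$, then the coupling is causal and $R(T)=\|f\|_T^{-2}$ for all $T>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The processes $M_1(t)=Z(\|f\|_t^2)$ and $M_2(t)=-Z(\|u\|_t^2)$ are Gaussian martingales in their own filtrations. The Wiener integrals $W_1(t)=\int_0^tdM_1/f$ and $W_2(t)=\int_0^tdM_2/u$ are jointly Gaussian standard Wiener processes and satisfy \eqref{twoclocks}. Up to time $t$, they generate the same $\sigma$-algebras as $Z$ on $[0,\|f\|_t^2]$ and on $[0,\|u\|_t^2]$, respectively. This proves (i).

In case (ii), $W_2$ is adapted to $W_1$, so the coupling is causal. For $t\le T$,
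$$\pair{Uf,\Pi_tu}=-\E\big[Z(\|f\|_T^2)Z(\|u\|_t^2)\big]=-\|u\|_t^2=\pair{-u,\Pi_tu}.$$
The functions $\Pi_tu$ span a dense subspace, so $Uf=-u$ and $f+VUf=g$. It remains to apply Lemma \ref{reduction}.
\end{proof}

\begin{theorem}\label{rates}
For every $\mu\in(0,\lambda]$ there is a causal Gaussian coupling with $R(T)\sim CT^{2-2H_1-2H_2}e^{-2\mu T}$ as $T\to\infty$. For every $p\ge2-2H_2$ there is a causal Gaussian coupling with $R(T)\sim CT^{-p}$.
\end{theorem}

\begin{proof}
For the first claim, apply Lemma \ref{clocks}(ii) with $f=f_y$, $u=yf_y$ and $y=(\mu/\lambda)^\delta$. Then $f(t)=At^{-a}\Phi((\mu t)^\delta)$, and the asymptotics follow as in Theorem \ref{main}. The value $p=2-2H_2$ is covered by Theorem \ref{constant}.

Let $p\ge2-2H_1$. Define $\beta\ge-b$ by $p=2\beta+2\delta+1$, and put $u(t)=\eta(1+t)^\beta$ and $f=g+Vu$ with $\eta>0$. By homogeneity and dominated convergence,
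$$(Vu)(t)=\eta t^{\beta+\delta}\int_0^1V(1,x)(x+1/t)^\beta dx\sim\eta\lambda^\delta m(\beta)t^{\beta+\delta}.$$
So $u\le Vu$ on some half-line $[t_0,\infty)$ that does not depend on $\eta$. For small $\eta$ we also have $u\le g$ on $(0,t_0]$. Then $0<u\le f$, and Lemma \ref{clocks}(ii) applies. Since $\beta+\delta\ge-a$, we get $\|f\|_T^2\sim CT^p$.

Finally, let $2-2H_2<p<2-2H_1$, so that $p=1-2a-2\alpha\delta$ with $\alpha\in(0,1)$. Put
$$f=\alpha\int_0^1f_{-y}\,y^{\alpha-1}dy,\qquad u=-\alpha\int_0^1f_{-y}\,y^\alpha dy.$$
Then $f=g+Vu$ by \eqref{fy}. With $x=(\lambda t)^\delta$,
$$f(t)=\frac{A\alpha}{t^ax^{\alpha}}\int_0^x\Phi(-z)z^{\alpha-1}dz,\qquad
u(t)=-\frac{A\alpha}{t^ax^{\alpha+1}}\int_0^x\Phi(-z)z^\alpha dz.$$
By Lemma \ref{growth}, $f(t)\sim Ct^{-a-\alpha\delta}$ and $u(t)=O(t^{-b})$ as $t\to\infty$. Moreover, $t^af(t)$ and $t^au(t)$ are entire functions of $x$ that do not vanish at $0$. Hence $f$ and $u$ are nonzero a.e., and $M=\sup_{t>0}\|u\|_t/\|f\|_t$ is finite.

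Now replace $f(t)$ by $\varepsilon^af(\varepsilon t)$ and $u(t)$ by $\varepsilon^bu(\varepsilon t)$. By homogeneity the relation $f=g+Vu$ is preserved, while $M$ is multiplied by $\varepsilon^\delta$. For small $\varepsilon>0$ Lemma \ref{clocks}(ii) applies, and again $\|f\|_T^2\sim CT^p$.
\end{proof}

It remains to examine the two hypotheses of Theorem \ref{main}. By homogeneity, the norm of $V$ on $L^2[0,T]$ equals $(T/T_*)^\delta$ for some $T_*\in(0,\infty)$. Thus $T_*$ is the first horizon at which $1$ is an eigenvalue of $VV^*$. Such horizons are set aside in the proof of \cite[Theorem 2.3]{M}. They are harmless for independent components, since $I+VV^*$ is always invertible. For dependent components the first of them is the threshold for exact recovery.

\begin{theorem}\label{noncausal}
If $T<T_*$, then every Gaussian coupling satisfies
$$R(T)\ge\big(1-(T/T_*)^{H_2-H_1}\big)^2\sigma^2v_{H_1}T^{2H_1-2}>0.$$
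There is a Gaussian coupling with $R(T_*)=0$, under which $B^{H_1}$ is adapted to the filtration of $B^{H_2}$.
\end{theorem}

\begin{proof}
For $T<T_*$ we have $Q(h)\ge(\|h\|-\|V^*h\|)^2\ge(1-\|V\|)^2\|h\|^2$. The first claim follows from Lemma \ref{shift} and \eqref{gH}.

Let $T=T_*$. By compactness there is $h$ with $\|h\|=\|V^*h\|=1$. The kernel is positive, so we may replace $h$ by $|h|$. Then $h=VV^*h$. Since $VV^*$ has a strictly positive kernel, $h>0$ and $k:=V^*h>0$ a.e. on $[0,T_*]$.

On $[t,T_*]$ the function $k$ coincides with $V^*(h-\Pi_th)$. Hence $\int_t^{T_*}k^2\le\int_t^{T_*}h^2$, that is, $\|h\|_t\le\|k\|_t$. Extend both functions by $1$ beyond $T_*$, and apply Lemma \ref{clocks}(i) with $f=h$ and $u=k$. On $[0,T_*]$ we obtain
$$Y(h)=\theta\pair{g,h}+Z(1)-Z(1)=\theta\pair{g,h}.$$
Since $\pair{g,h}>0$, this determines $\theta$.
\end{proof}

So the direction of causality matters in Theorem \ref{main}. The last example shows that Gaussianity matters as well, even for uncorrelated components.

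\begin{theorem}\label{nongauss}
For every $T>0$ there is a non-Gaussian coupling with $R(T)=0$ such that $W_1$ and $W_2$ are both martingales in the joint filtration and $\E[B^{H_1}(t)B^{H_2}(s)]=0$ for all $t,s\ge0$.
\end{theorem}

\begin{proof}
We encode one value of the noise in a later correlation. Let $W_0,W_1$ be independent Wiener processes with joint filtration $(\mathfrak F_t)$, and let $\tau=T/2$. Put $W_2=W_0$ on $[0,\tau]$. Then set
$$\zeta=\sigma B^{H_1}(\tau)+B^{H_2}(\tau),\qquad\rho=\tfrac12\tanh\zeta,$$
and let $dW_2=\rho\,dW_1+\sqrt{1-\rho^2}\,dW_0$ after time $\tau$. By L\'evy's theorem $W_2$ is an $(\mathfrak F_t)$-Wiener process. The variable $\zeta$ is symmetric, so $\E[W_1(t)W_2(s)]=(t\wedge s-\tau)^+\E\rho=0$, and the two fBms are uncorrelated. Since $\theta=(X(\tau)-\zeta)/\tau$, it suffices to recover $\rho$ from the observations.

Let $V_0$ be the operator on $L^2[\tau,T]$ with kernel $V(t,s)$, and put $S=V_0+V_0^*$. Given $\mathfrak F_\tau$, the family $Y(h)$, $h\in L^2[\tau,T]$, is Gaussian with mean $\pair{\nu,h}$ and covariance operator $\Sigma$, where
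$$\nu(t)=\theta g(t)+\int_0^\tau V(t,s)\,dW_0(s),\qquad\Sigma=I+V_0V_0^*+\rho S.$$
By \eqref{Vbounds}, the kernel $V$ is square integrable on $[\tau,T]\times[0,\tau]$. So $\nu$ is a Gaussian element of $L^2[\tau,T]$, and $\E_\theta\|\nu\|^4<\infty$.

The operator $S$ is compact and self-adjoint. Its kernel is at least $C|t-s|^{\delta-1}$ with $\delta<\frac12$, so $S$ is not Hilbert--Schmidt (compare \cite[Proposition 2]{DSSV}). Let $e_j$ be its orthonormal eigenfunctions and $s_j$ the corresponding nonzero eigenvalues. Then $D_n=\sum_{j\le n}s_j^2\to\infty$. As in the usual proof of singularity of Gaussian measures, consider the statistics
$$\widehat\rho_n=\frac1{D_n}\sum_{j\le n}s_j\big(Y(e_j)^2-1-\|V_0^*e_j\|^2\big).$$
The formulas for the mean and variance of a Gaussian quadratic form give
\begin{gather*}
|\E_\theta(\widehat\rho_n\mid\mathfrak F_\tau)-\rho|\le\frac{\|S\|\,\|\nu\|^2}{D_n},\\
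\Var_\theta(\widehat\rho_n\mid\mathfrak F_\tau)\le\frac{2\|\Sigma\|^2}{D_n}+\frac{4\|\Sigma\|\,\|S\|^2\|\nu\|^2}{D_n^2}.
\end{gather*}
Since $\|\Sigma\|\le(1+\|V_0\|)^2$, we have $\E_\theta(\widehat\rho_n-\rho)^2=O(1/D_n)$. Choose $n_k$ with $D_{n_k}\ge2^k$. Then $\widehat\rho_{n_k}\to\rho$ a.s. for every $\theta$, and so $R(T)=0$. By Theorem \ref{main}, this coupling is not Gaussian.
\end{proof}

\begin{remark}
The estimator in the last proof is necessarily nonlinear. The inequality $Q(h)\ge R_*(T)\pair{g,h}^2$ was derived from covariances alone. So $R_*(T)$ bounds the variance of every unbiased estimator of the form $Y(h)$ under every causal coupling, Gaussian or not.
\end{remark}

\section{Appendix}\label{appendix}

We need two classical facts about the Mittag-Leffler function $E_{\delta,\gamma}(x)=\sum_{n\ge0}x^n/\Gamma(n\delta+\gamma)$ with $0<\delta<1$; see \cite[Section 1.2]{P}. First, for every real $\gamma$,
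\begin{equation}\label{ML1}
E_{\delta,\gamma}(t^\delta)\sim\delta^{-1}t^{1-\gamma}e^t,\quad t\to\infty.
\end{equation}
Second, for $t>0$,
\begin{equation}\label{ML2}
G(t):=E_{\delta,1}(t^\delta)=\frac{e^t}\delta-\frac{\sin\pi\delta}\pi\int_0^\infty\frac{e^{-tx}x^{\delta-1}dx}{x^{2\delta}-2x^\delta\cos\pi\delta+1}.
\end{equation}
Formula \eqref{ML2} is the inversion of the Laplace transform $z^{\delta-1}/(z^\delta-1)$, with one term from the pole at $1$ and one from the cut along the negative axis. The functions $d$ and $\Phi$ below are those of \eqref{Phi}.

\begin{lemma}\label{logconcave}
The function $F(t)=\Phi(t^\delta)$ is log-concave on $(0,\infty)$.
\end{lemma}

\begin{proof}
By \eqref{ML2}, the positive function $e^{-t}G(t)$ is concave, so $G$ is log-concave. We transfer this property to $F$ by comparing the variances of two laws whose ratio is log-concave, an argument taken from \cite{W}.

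For $t,s>0$ let $\xi$ and $\eta$ take the values $n\delta$, $n\ge0$, with probabilities
$$p_n=\frac{d(n\delta)\,t^{n\delta}}{F(t)}\qquad\text{and}\qquad q_n=\frac{s^{n\delta}}{\Gamma(n\delta+1)\,G(s)},$$
respectively. Termwise differentiation gives
\begin{equation}\label{varmean}
t^2(\log F)''(t)=\Var\xi-\E\xi,\qquad s^2(\log G)''(s)=\Var\eta-\E\eta\le0.
\end{equation}
The mean $\E\eta$ is continuous in $s$, tends to $0$ as $s\to0$, and tends to $\infty$ as $s\to\infty$. Given $t$, choose $s$ so that $\E\eta=\E\xi$.

Let $\psi_1=(\log\Gamma)''$, which is decreasing on $(0,\infty)$. For $x\ge0$ the second derivative of $\log(d(x)\Gamma(x+1))$ equals
$$\big[\psi_1(x+1-a)-\psi_1(x+1-2a)\big]+\big[\psi_1(x+1)-\psi_1(x+1-a-b)\big]\le0.$$
So $\log(p_n/q_n)$ is concave in $n$, and $N=\{n:p_n>q_n\}$ is an interval of integers. We also know that $\sum(p_n-q_n)=\sum n(p_n-q_n)=0$.

If $N$ is empty, the two laws coincide. The case $N=\{n\ge k\}$ is impossible, since it would give $\sum(n-k+\frac12)(p_n-q_n)>0$. If $N=\{k\le n\le l\}$, then $(n-k)(n-l)(p_n-q_n)\le0$ for all $n$, and summation gives $\sum n^2(p_n-q_n)\le0$. In all cases
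$$\Var\xi\le\Var\eta\le\E\eta=\E\xi,$$
and \eqref{varmean} shows that $(\log F)''(t)\le0$.
\end{proof}

\begin{lemma}\label{growth}
As $t\to\infty$ and $x\to\infty$,
$$\Phi(t^\delta)\sim\delta^{-1}t^{2a+b}e^t,\qquad\Phi(-x)=d(-\delta)x^{-1}+O(x^{-3/2}).$$
Moreover, for $0<\alpha<1$,
$$\int_0^\infty\Phi(-x)x^{\alpha-1}dx=\frac{\pi\,d(-\alpha\delta)}{\sin\pi\alpha}.$$
The numbers $d(-\delta)$ and $d(-\alpha\delta)$ are positive.
\end{lemma}

\begin{proof}
By Stirling's formula, $d(x)\Gamma(x+1-2a-b)\to1$ as $x\to\infty$. So the coefficients of $\Phi$ are positive and asymptotic to those of $E_{\delta,1-2a-b}$. Any finite number of terms is negligible compared with the right-hand side of \eqref{ML1}, and the first relation follows.

For the other two we use a Mellin--Barnes integral. The function $d(-\delta z)$ is holomorphic for $\re z<(1-a)/\delta$, and $(1-a)/\delta>2$. Fix $x>0$. For $\re z\le\frac32$ and large $|z|$, Stirling's formula gives
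$$|d(-\delta z)x^{-z}|\le C|z|^C\exp\Big\{\delta\re z\,\log\frac{\delta|z|}{e\,x^{1/\delta}}+\frac{\pi\delta}2|\im z|\Big\}.$$
At distance at least $\frac14$ from the integers, $|\sin\pi z|^{-1}\le Ce^{-\pi|\im z|}$. We may therefore close the contour to the left along the circles $|z|=n+\frac12$, and the residues at $0,-1,-2,\dots$ give
$$\Phi(-x)=\frac1{2\pi i}\int_{\alpha-i\infty}^{\alpha+i\infty}\frac{\pi}{\sin\pi z}\,d(-\delta z)\,x^{-z}dz,\quad0<\alpha<1.$$
Moving the line to $\re z=\frac32$ crosses only the pole at $z=1$ and yields the expansion of $\Phi(-x)$. The integral formula follows by Mellin inversion. Finally, for $z\ge-\delta$ the arguments of all three gamma functions in $d(z)$ are at least $1-2b>0$, so $d(z)>0$.
\end{proof}

\end{document}
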